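# On the Instability of the Equivalence between Weight and Function-Space Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

For overparameterized linear models with Gaussian weights, Langevin dynamics in weight space is equivalent to Langevin dynamics in function space. We ask how much of this survives in a model whose function-space prior is exactly standard Gaussian, and whose Jacobian is everywhere within $\varepsilon$ of that of a linear model with the same prior. For well-specified regression with $n$ observations, noise level $s\le\varepsilon^{C}$ and $\varepsilon^2n\ge C\log n$, we construct such a model in which the weight-space dynamics displaces a test prediction by $\Omega(\varepsilon\sqrt n)$ posterior standard deviations, for all but a bounded amount of time up to $\exp(\Omega(\varepsilon^2n))$. The function-space dynamics mixes in time $O(\log(n/s))$. The failure occurs from the prior, and also from an initialization whose function-space law is exactly the posterior. For the latter we prove a matching upper bound for every model in the class.

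## 1 Introduction

In Bayesian regression, weights $\theta\in\mathbb R^d$ affect predictions only through the function $\mathcal A\theta=f(\cdot\,;\theta)$. A sampler is therefore adequate once the law of $\mathcal A\theta$ is close to the function-space posterior, whether or not the weights have mixed.

The paper *On Equivalences between Weight and Function-Space Langevin Dynamics* (henceforth EWF) proves that, in several models, weight-space Langevin dynamics (LD) induces a function-space LD. Its first example is the linear model, which represents the kernel regime of neural networks. EWF (Sec. 2.2) also suggests a diagnostic for more general models: compare the neural tangent kernel (NTK; Jacot et al., 2018) with the prior covariance. When the two are close and the model is well specified, one expects good convergence.

This invites a robust version of the linear result. Gradient descent has one, since a nearly constant, well-conditioned Jacobian makes it behave like its linearization (Chizat et al., 2019; Lee et al., 2019). We study the analogous question for LD, for models with an exactly standard Gaussian function-space prior and a Jacobian within $\varepsilon$ of a constant.

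- We construct a model in which, at low noise and for $\varepsilon^2n\gtrsim\log n$, weight-space LD makes a grossly wrong test prediction for time $\exp(\Omega(\varepsilon^2n))$ (Theorem 2.1). The initialization can be the prior, or an exact function-space posterior sample lifted to weight space. Both $\varepsilon$ and the noise level may stay constant as $n\to\infty$.
- From the lifted posterior, every model in the class mixes in time $O(e^{96\varepsilon^2n})$ on typical well-specified data, whatever the number of weights and the noise level (Theorem 2.2).

Thus, at low noise and from the lifted posterior, polynomial-time convergence is guaranteed exactly when $\varepsilon=O(\sqrt{\log n/n})$.

Existing positive results use more than closeness of kernels, or conclude less than mixing. Hron et al. (2022) and Tiwary et al. (2026) exploit the architecture of wide networks; the latter prove Poincaré and log-Sobolev inequalities for classifiers through second-derivative estimates. Tsipory et al. (2026) use a well-conditioned NTK to bound the training loss along LD. Avidan et al. (2023) derive, by methods of statistical physics, memory effects in the function-space dynamics of wide networks.

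The closest lower bound we know is that of Bandeira et al. (2023). They exhibit entropic barriers in nonlinear regression with Gaussian priors, for chains started at a worst-case point. Our bound holds from the prior, for an arbitrarily small nonlinearity, and for a single prediction whose posterior is exactly $\mathcal N(0,1)$.

Our construction borrows a phenomenon from statistical physics: spin systems with independent parity checks have trivial thermodynamics, yet can be glassy (Newman & Moore, 1999; Hong et al., 2024). We use the first property to make the function-space prior Gaussian, and the second to trap the sampler.

## 2 Separation between Weight and Function-Space Langevin Dynamics

As in Example 2.1 of EWF, the input space is finite. It consists of a test input $x_0$ and training inputs $x_1,\dots,x_n$, so a function is a vector $(f_0,\dots,f_n)$. We write $\gamma$ for the standard Gaussian measure in any dimension, and $\varphi,\Phi$ for the standard normal density and distribution function. The weight prior is $\gamma$, and the data are *well specified*:
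$$\theta_*\sim\gamma,\qquad y_i\sim\mathcal N\big((\mathcal A\theta_*)_i,s^2\big)\quad\text{independently for }i=1,\dots,n.$$
Let $\mu$ be the weight-space posterior and $\pi=\mathcal A_\#\mu$ the function-space posterior. For a metric $G$ on function space, the two dynamics are
$$\mathrm d\theta_t=\nabla\log\mu(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\tag{WLD}$$
$$\mathrm dF_t=\big(G^{-1}\nabla\log\pi+\nabla\!\cdot G^{-1}\big)(F_t)\,\mathrm dt+\sqrt{2G^{-1}(F_t)}\,\mathrm dB_t.\tag{FLD}$$
Let $p_t$ be the law of $\theta_t$. The *function-space mixing time* of (WLD) is
$$t_{\rm mix}(p_0)=\inf\{T:\ \mathrm{TV}(\mathcal A_\#p_t,\pi)\le1/4\text{ for all }t\ge T\}.$$

### 2.1 Nearly Linear Models

**Definition 2.1.** Let $0\le\varepsilon\le1/8$. An *$\varepsilon$-linear model* is a smooth map $\mathcal A:\mathbb R^d\to\mathbb R^{n+1}$, together with a matrix $A$ satisfying $AA^\top=\mathrm{Id}$, such that
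$$\mathcal A_\#\gamma=\gamma,\qquad\sup_\theta\|\nabla\mathcal A(\theta)-A\|_{\rm op}\le\varepsilon.$$

The case $\varepsilon=0$ is covered by EWF. For every $\theta$, the NTK $\nabla\mathcal A\nabla\mathcal A^\top$ lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times the prior covariance. All these models share the posterior
$$\pi=\mathcal N(0,1)\otimes\pi_1\otimes\dots\otimes\pi_n,\qquad\pi_i=\mathcal N\Big(\frac{y_i}{1+s^2},\frac{s^2}{1+s^2}\Big).$$

*Remark 2.1* (function-space LD is fast). Take any smooth metric with $\frac12\mathrm{Id}\preceq G^{-1}\preceq2\,\mathrm{Id}$. These bounds hold for every average of values of the NTK. By the Gaussian log-Sobolev inequality, the relative entropy to $\pi$ along (FLD) decays at least like $e^{-t}$. From the prior its initial value is at most $(|y|^2+n)/2s^2$, so for $s\le1$ and typical data (FLD) mixes in time $O(\log(n/s))$.

If $d=n+1$, then $\mathcal A$ is a diffeomorphism, and (WLD) is equivalent to such an (FLD) by Proposition 2.1(b) of EWF. Any slowdown thus requires overparameterization.

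Rotate the weights so that $\theta=(u_0,u,z)$ and $A\theta=(u_0,u)$, with $u\in\mathbb R^n$. The map $\Psi(\theta)=(\mathcal A\theta,z)$ has Jacobian within $1/8$ of the identity. It is therefore a diffeomorphism with an $8/7$-Lipschitz inverse. Define the *lifted posterior*
$$\nu=(\Psi^{-1})_\#(\pi\otimes\gamma).$$
To sample from $\nu$, draw a function from the exact posterior, draw the redundant weights $z$ from their prior, and solve for the other weights. Since $\mathcal A_\#\nu=\pi$, an equivalence with (FLD) would force $\mathcal A_\#p_t=\pi$ for all $t$ when $p_0=\nu$.

### 2.2 An Exponential Lower Bound

**Theorem 2.1** (proof in Appendices B.1 and B.2)**.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/8$, $\varepsilon^2n\ge C_*\log n$ and $0<s\le\varepsilon^{C_*}$. There is an $\varepsilon$-linear model, depending only on $(n,\varepsilon,s)$, with $d=2n+1$ and $\sup_\theta\|\mathcal A\theta-A\theta\|_\infty\le\varepsilon s$, such that the following holds with probability at least $1-e^{-c_*n}$ over the data. For each $p_0\in\{\gamma,\nu\}$,*
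$$\mathbb P\big(f(x_0;\theta_t)\ge c_*\varepsilon\sqrt n\big)\ge0.9$$
*for all $t\in[0,e^{c_*\varepsilon^2n}]$ outside a set of Lebesgue measure at most $C_*$.*

Recall that the posterior of $f(x_0)$ is $\mathcal N(0,1)$. Moreover, each prediction of the model differs from its linear counterpart by at most a fraction $\varepsilon$ of the noise level.

**Example 2.1** (the model; see Appendix B.1 for details)**.** *Put $\alpha=\varepsilon/100$, $\beta=1/100$ and $N=\alpha^2n$. Let $\chi$ be a bounded function oscillating at scale $s$, and let $T(\cdot,b)$ be the increasing map that sends $\mathcal N(0,1)$ to the density $(1+b\chi)\varphi$. Let $a_i(z)$ be smoothed, independent, sparse parities of the signs of $z\in\mathbb R^n$. With $\zeta=(u_0,z)$, set*
$$f_0=u_0,\qquad f_i=T(u_i,b_i(\zeta)),\qquad b_i(\zeta)=\alpha\lambda(u_0)a_i(z),\qquad\lambda(v)=1-\beta\Phi(v/\sqrt N).\tag{1}$$

Informally, the log-likelihood of $\zeta$ is about $\lambda X(z)-\lambda^2V/2$. Here $V\asymp N$, and $X$ measures how well the parities agree with the data. In equilibrium $X\approx\lambda V$, so the derivative in $\lambda$ vanishes and $u_0$ keeps its prior law. The dynamics, however, cannot reach $X>V/2$ for exponentially long. Meanwhile the likelihood favors smaller $\lambda$, which pushes the test prediction $u_0$ with a force of order $\sqrt N$.

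### 2.3 A Matching Upper Bound

**Theorem 2.2** (proof in Appendix B.3)**.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. For all $n,d\ge1$, $s>0$, $\varepsilon\le1/8$ and every $\varepsilon$-linear model, with probability at least $1-\delta$ over the data, $\mathrm{TV}(p_t,\mu)\le\delta$ whenever*

*(a) $p_0=\nu$ and $t\ge C_\delta e^{96\varepsilon^2n}$, or*

*(b) $p_0=\gamma$, $s\le1$ and $t\ge e^{C_\delta n/s^2}$.*

No bound on second derivatives is assumed. The event in Theorem 2.1 has posterior probability at most $1/2$, so the two theorems combine as follows.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, the supremum over $\varepsilon$-linear models of the median of $t_{\rm mix}(\nu)$ over the data is $\exp(\Theta(\varepsilon^2n))$. For fixed admissible $\varepsilon$ and $s$, the corresponding quantity for $t_{\rm mix}(\gamma)$ is $\exp(\Theta(n))$.*

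## 3 Conclusion

A Gaussian function-space prior, correct specification, and agreement of the NTK with the prior covariance to any fixed positive tolerance do not guarantee efficient function-space inference by weight-space LD. Under these conditions, running LD directly in function space can be exponentially faster.

Our model is engineered and has large second derivatives, so the result does not assert that standard wide networks mix slowly. We have not determined whether the low-noise condition is necessary, nor the sharp dependence on $\varepsilon$ when the dynamics starts from the prior.

## References

EWF. On equivalences between weight and function-space Langevin dynamics. Manuscript.

Y. Avidan, Q. Li, and H. Sompolinsky. Connecting NTK and NNGP: A unified theoretical framework for wide neural network learning dynamics. Preprint, 2023.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

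A. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 2023.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.

N. Grunewald, F. Otto, C. Villani, and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. IHP Probab. Stat.*, 2009.

Y. Hong, J. Guo, and A. Lucas. Quantum memory at nonzero temperature in a thermodynamically trivial system. arXiv:2403.10599, 2024.

J. Hron, R. Novak, J. Pennington, and J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: Theory and accelerated sampling. *ICML*, 2022.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

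J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

M. Newman and C. Moore. Glassy dynamics and aging in an exactly solvable spin model. *Phys. Rev. E*, 1999.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 2017.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

N. Tiwary, M. Jhajharia, and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

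M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

## A Background Knowledge

Write $H(p|q)=\int\log\frac{dp}{dq}\,dp$ and $I(p|q)=\int|\nabla\log\frac{dp}{dq}|^2dp$. Put $H_t=H(p_t|\mu)$ and $I_t=I(p_t|\mu)$. We use the following standard facts; see Bakry et al. (2014).

**Semigroups.** The drift of (WLD) is smooth with linear growth. Its semigroup $P_t$ is conservative and self-adjoint on $L^2(\mu)$, with Dirichlet form $\int|\nabla g|^2d\mu$. Entropy dissipation and the spectral theorem give
$$H_{t'}+\int_t^{t'}I_v\,dv\le H_t\quad(t\le t'),\tag{2}$$
$$\int|\nabla P_tg|^2d\mu\le\frac{\|g\|_2^2}t,\qquad\|P_tg-g\|_2^2\le t\int|\nabla g|^2d\mu.\tag{3}$$

**Gaussian inequalities.** A Gaussian $q$ with covariance at most $v\,\mathrm{Id}$ satisfies $H(p|q)\le\frac v2I(p|q)$. Such an inequality tensorizes, and its constant at most doubles under a reweighting whose maximum is at most twice its minimum. If $v\le1$, then $\int|g-\int g\,dq|\,dq\le1.26\int|\nabla g|\,dq$. A centered $\ell$-Lipschitz function satisfies $\int e^gd\gamma\le e^{\ell^2/2}$. The HWI inequality (Otto & Villani, 2000) gives $H(p|\gamma)\le W_2(p,\gamma)\sqrt{I(p|\gamma)}$, where $W_2$ is the Wasserstein distance.

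**Change of measure.** For functions $Z$, events $F$ and $x>0$, with $H=H(p|q)$,
$$\int Z\,dp\le H+\log\int e^Zdq,\qquad p(F)\le\frac{H+1}{\log(1/q(F))},\qquad p\Big(\log\frac{dp}{dq}>x\Big)\le\frac{H+1}x.\tag{4}$$

## B Proofs

### B.1 Details in Example 2.1

Throughout B.1 and B.2, $c$ and $C$ denote positive absolute constants that do not depend on $C_*$. Note that $\alpha\ge\varepsilon^4$. By taking $C_*$ large, we may therefore assume that $N/\log n$ and $\log(1/s)/\log(1/\alpha)$ exceed any given absolute constant. In particular $1/\alpha\le\sqrt n$. For a vector $x$, write $x_S=\prod_{j\in S}x_j$.

**Parities.** Set
$$L=2048/\beta^2,\qquad r=\lfloor c_1N/\log(1/\alpha)\rfloor,\qquad k=4Ln/r.$$
Let $B$ be the size of a Hamming ball of radius $6Lr$ in $\{\pm1\}^n$. The estimate $\sum_{i\le j}\binom ni\le(en/j)^j$ gives
$$\log B\le6Lc_1\Big(3+\log\frac1{6Lc_1}\Big)N\le N/L^3,\tag{5}$$
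once the absolute constant $c_1$ is small enough. Fix such a $c_1$. We may assume that $r$ exceeds any given absolute constant.

**Lemma B.1.** *There are sets $S_1,\dots,S_n\subset[n]$ and $J\subset[n]$, with $|J|\ge n/2$, such that:*

*(a) the indicator vectors of $(S_i)_{i\in J}$ are linearly independent over $\mathbb F_2$;*

*(b) each of $(S_i)_{i\in J}$ has size at most $k$, and each index lies in at most $k$ of them;*

*(c) $\sum_{i=1}^nv_{S_i}\le n/L$ for every $v\in\{\pm1\}^n$ with between $r$ and $6Lr$ negative entries.*

*Proof.* Put each index in each set independently with probability $L/r\le1/2$. For $v$ as in (c), $\mathbb Ev_{S_i}\le(1-2L/r)^r\le1/(2L)$. By Hoeffding's inequality and (5), property (c) fails with probability at most $Be^{-n/(8L^2)}\le1/4$.

Discard $i$ if $S_i$ lies in the span of the earlier sets. In that span, some $i-1$ coordinates determine all the others, so this has probability at most $(1-L/r)^{n-i+1}$. These probabilities sum to at most $r/L\le n/100$.

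Also discard $i$ if $|S_i|>k$, or if $S_i$ contains an index lying in more than $k$ sets. A binomial variable with mean at most $k/4$ is at least $k-1$ with probability at most $e^{1-k/2}$. Hence this discards $i$ with probability at most $(1+k/4)e^{1-k/2}\le1/100$.

By Markov's inequality, at least half of the sets remain with probability at least $24/25$. Let $J$ index them. ∎

**Smoothing.** Put $r_0=\lfloor\beta n/(512k)\rfloor$, so that $cr\le r_0\le r$, and put $\tau=\frac{r_0}{en}e^{-N/r_0}$. Since $N/r_0\le C\log(1/\alpha)$, both $k$ and $1/\tau$ are at most $\alpha^{-C}$.

Choose a smooth odd $\psi:\mathbb R\to[-1,1]$ with $\psi=1$ on $[\tau,\infty)$ and $|\psi'|\le2/\tau$. Define $a_i(z)=\prod_{j\in S_i}\psi(z_j)$ for $i\in J$, and $a_i=0$ otherwise. By (b), the absolute row and column sums of $\nabla a$ are at most $2k/\tau$. Also $|\partial_{u_0}b|\le1$. Thus
$$\|\nabla b\|_{\rm op}\le\Lambda:=1+2k/\tau\le\alpha^{-C}.$$
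Call a coordinate $z_j$ *soft* if $|z_j|<\tau$, and call $z$ *regular* if it has at most $r_0$ soft coordinates. Then
$$\gamma(z\text{ is not regular})\le(en\tau/r_0)^{r_0}=e^{-N}.\tag{6}$$

**The scalar map.** Choose a smooth $\xi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, with $|\xi'|\le2$. Let $W(v)=\frac s2\xi(v)\varphi(v)\sin(v/s)$ and
$$\chi(v)=\frac{W'(v)}{\varphi(v)}=\frac12\xi(v)\cos\frac vs+\frac s2\big(\xi'(v)-v\xi(v)\big)\sin\frac vs.$$
Then $|\chi|\le1$. For $|b|\le1/4$, define the smooth function $T=T(v,b)$ by $\Phi(T)+bW(T)=\Phi(v)$. It sends $\mathcal N(0,1)$ to the density $(1+b\chi)\varphi$, preserves $[-2,2]$, and is the identity outside this interval. Differentiation gives
$$\partial_bT=-\frac{W(T)}{(1+b\chi(T))\varphi(T)},\qquad\partial_vT=\frac{e^{(T^2-v^2)/2}}{1+b\chi(T)}.$$
Consequently,
$$|\partial_bT|\le s,\qquad|T-v|\le s|b|,\qquad|\partial_vT-1|\le3|b|.\tag{7}$$
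The model (1) therefore satisfies $\|\mathcal A\theta-A\theta\|_\infty\le\alpha s$ and $\|\nabla\mathcal A-A\|_{\rm op}\le3\alpha+s\Lambda\le\varepsilon$.

**Prior and posterior.** From now on, $f=(f_1,\dots,f_n)$ denotes the training predictions. In the coordinates $(\zeta,f)$, the prior has density
$$w(\zeta,f)=\prod_{i=1}^n\big(1+b_i(\zeta)\chi(f_i)\big)$$
with respect to $\gamma$. For uniform $\sigma\in\{\pm1\}^n$, property (a) makes $(\sigma_{S_i})_{i\in J}$ independent uniform signs. Under $\gamma$, given $u_0$ and $(|z_j|)_j$, the $b_i$ are thus independent and symmetric. Hence $w$ averages to $1$ over the signs of $z$. This proves $\mathcal A_\#\gamma=\gamma$, so the model is $\varepsilon$-linear.

In these coordinates, $\nu=\gamma\otimes\pi_1\otimes\dots\otimes\pi_n$ and $\mu=w\nu$. The same averaging shows that (6) also holds under $\mu$. Put $\eta_i=\alpha\int\chi\,d\pi_i$ for $i\in J$, and $\eta_i=0$ otherwise. The $\zeta$-marginal of $\mu$ is $e^E\gamma$, where
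$$E(\zeta)=\sum_i\log\big(1+\lambda(u_0)\eta_ia_i(z)\big).$$
Finally, define
$$V=\sum_i\eta_i^2,\qquad X(z)=\sum_i\eta_ia_i(z),\qquad Q(z)=\sum_i\eta_i^2a_i(z)^2\le V.$$

**Lemma B.2.** *With probability at least $1-e^{-cn}$, we have $|y|^2\le4n$ and $N/512\le V\le N$.*

*Proof.* The $y_i$ are independent $\mathcal N(0,1+s^2)$ variables, which gives the first claim. The bound $V\le N$ always holds. With $m_i=y_i/(1+s^2)$,
$$\Big|\int\chi\,d\pi_i-\tfrac12\xi(m_i)e^{-1/(2+2s^2)}\cos(m_i/s)\Big|\le3s.$$
So $|\int\chi\,d\pi_i|\ge1/8$ whenever $|m_i|\le1$ and $|\cos(m_i/s)|\ge1/2$. As $s\to0$, the probability of this event tends to $\frac23(2\Phi(1)-1)>0.45$. By Hoeffding's inequality, it occurs for at least $n/8$ indices in $J$ with probability $1-e^{-cn}$. ∎

Fix such data. Taylor expansion and the bound $r_0k\alpha^2\le\beta V$ give
$$|E-\lambda X+\lambda^2Q/2|\le\beta V,\qquad Q(z)\ge(1-\beta)V\ \text{ for regular }z.\tag{8}$$
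Under $\gamma$, given $u_0$ and $(|z_j|)_j$, the variable $X$ is a Rademacher sum with variance at most $V$.

### B.2 Proof of Theorem 2.1

Let $\rho=e^{-E}\mu$. Under this probability measure, $\zeta$ has its prior law and $f\mid\zeta$ has its posterior law. We first show that the dynamics quickly approaches $\rho$, using a two-scale entropy decomposition as in Grunewald et al. (2009).

Write $\bar p$ for the $\zeta$-marginal of $p$. Passing from $\theta$ to $(\zeta,f)$ increases gradient norms by a factor of at most $8/7$. The law $\mu(\cdot|\zeta)$ is a product of bounded reweightings of the $\pi_i$, so
$$H^{\rm c}(p):=\int H\big(p(\cdot|\zeta)\,\big|\,\mu(\cdot|\zeta)\big)\,d\bar p\le Cs^2I(p|\mu).\tag{9}$$
Since $\nu$ is a product measure, when $I(p|\mu)<\infty$ we also have, with derivatives taken at fixed $f$,
$$\nabla\log\frac{d\bar p}{d\gamma}=\mathbb E_p\Big[\nabla_\zeta\log\frac{dp}{d\mu}+\nabla_\zeta\log w\ \Big|\ \zeta\Big].\tag{10}$$

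**Lemma B.3.** *For $p_0\in\{\gamma,\nu\}$, there is $t_0\le s$ with $H(p_{t_0}|\rho)\le s^{1/4}N$ and $H_{t_0}\le2N$.*

*Proof.* Both initial laws satisfy $\bar p_0=\gamma$ and $\mathbb E|u-y|^2\le Cn$. They also satisfy $H_0\le Cn/s^2$, because $d\gamma/d\mu\le e^{|y-f|^2/2s^2}$ and $d\nu/d\mu=1/w\le e^n$.

Let $e_i=u_i-y_i$. Its drift is $-u_i-s^{-2}(\partial_vT)(f_i-y_i)$, where $\partial_vT\in[1/2,2]$ and $|f_i-u_i|\le s$. By Itô's formula,
$$\frac d{dt}\mathbb Ee_i^2\le2+\frac{y_i^2}2-\frac{\mathbb Ee_i^2}{s^2}+\frac{4\mathbb E|e_i|}s\le10+y_i^2-\frac{\mathbb Ee_i^2}{2s^2}.$$
Hence $(\mathbb E|f-y|^2)^{1/2}\le C\sqrt n(e^{-t/4s^2}+s)$ at time $t$.

By (7), the drift of $\zeta$ differs from $-\zeta$ by at most $\Lambda|f-y|/s$. Couple $\zeta$ with the stationary Ornstein–Uhlenbeck process that has the same initial value and noise. Integrating the difference of the drifts gives
$$W_2(\bar p_t,\gamma)\le C\Lambda s\sqrt n\qquad(t\le s).$$
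Since $|\nabla_\zeta\log w|\le2\Lambda\sqrt n$, identity (10) gives $\sqrt{I(\bar p_t|\gamma)}\le2\sqrt{I_t}+2\Lambda\sqrt n$. The chain rule for entropy, HWI and (9) now yield, for $t\le s$,
$$\begin{aligned}H(p_t|\rho)=H(\bar p_t|\gamma)+H^{\rm c}(p_t)&\le C\Lambda s\sqrt n\big(\sqrt{I_t}+\Lambda\sqrt n\big)+Cs^2I_t\\&\le Cs^{3/2}I_t+Cs^{1/2}\Lambda^2n.\end{aligned}\tag{11}$$

As $|E|\le n$ and $s$ is small, this implies $H_t-2n\le hI_t$ with $h=Cs^{3/2}$. By (2) and monotonicity of $H_t$, we get $H_t-H_{t+h}\ge H_{t+h}-2n$ whenever $t+h\le s$. Equivalently, $H_{t+h}-2n\le\frac12(H_t-2n)$. Iterating,
$$H_{s/2}\le2n+2^{-\lfloor s/2h\rfloor}Cn/s^2\le3n.$$
By (2), some $t_0\in[s/2,s]$ has $I_{t_0}\le6n/s$. Then (11) gives $H(p_{t_0}|\rho)\le Cs^{1/2}\Lambda^2n\le s^{1/4}N$.

Finally, (8) gives $-E\le-\lambda X+V$, so $\int e^{-E}d\rho\le e^{3V/2}$. By (4),
$$H_{t_0}=H(p_{t_0}|\rho)-\int E\,dp_{t_0}\le2s^{1/4}N+\tfrac32V\le2N.\qquad∎$$

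Next we build a barrier. The counting argument adapts the overlap-gap method of Gamarnik & Sudan (2017) and its multi-point form in Rahman & Virág (2017).

**Lemma B.4.** *There is a smooth function $\omega(z)\in[0,1]$, equal to $1$ at every regular $z$ with $X(z)>V/2$, such that*
$$\gamma(\omega>0)\le e^{-cN},\qquad\int|\nabla\omega|^2d\mu\le e^{-0.57V}.$$

*Proof.* Let $U(x)=\sum_i\eta_ix_{S_i}$, so that $X(z)=U(\psi(z))$ with $\psi$ applied coordinatewise. On $\{\pm1\}^n$, with uniform measure $\mathbb P$, put $\Omega=\{U>\beta V\}$ and $\Omega'=\{U>V/2\}$. Hoeffding's inequality gives $\mathbb P(\Omega')\le e^{-V/8}$.

Let $\mathcal C\supset\Omega'$ consist of the points of $\Omega$ joined to $\Omega'$ by a chain in $\Omega$ with steps of Hamming length at most $2r$. Let $\mathcal C_j$ be the set of points within distance $j$ of $\mathcal C$.

Suppose $\sigma\in\mathcal C$ is farther than $3Lr$ from $\Omega'$. For $l=0,\dots,L-1$, write the first point of its chain at distance at least $3lr$ from $\sigma$ as a coordinatewise product $\sigma v^l$. This point is at distance at most $3lr+2r$. The pairwise distances between the $v^l$ therefore lie in $[r,6Lr]$, and there are at most $B^L$ possible tuples $(v^l)$.

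For a fixed such tuple and uniform $\sigma$, the sum $\sum_lU(\sigma v^l)$ is a Rademacher sum. By Lemma B.1(c), its variance is
$$\sum_i\eta_i^2\Big(\sum_lv^l_{S_i}\Big)^2\le\alpha^2\sum_{l,l'}\sum_{i=1}^n(v^lv^{l'})_{S_i}\le2LN.$$
It exceeds $L\beta V$ with probability at most $\exp(-L\beta^2V^2/4N)\le e^{-V}$. Thus $\mathbb P(\mathcal C)\le Be^{-V/8}+B^Le^{-V}$, and (5) gives
$$\mathbb P(\mathcal C_{2r})\le2B^{L+1}e^{-V/8}\le2e^{-(1/8-\beta)V}.\tag{12}$$

Let $\omega(z)$ be the multilinear extension of $\mathbf 1_{\mathcal C_r}$, evaluated at $\psi(z)$. Then $|\nabla\omega|^2\le n/\tau^2\le n^C$. Define the *face* of $z$ as the set of sign vectors agreeing with $\operatorname{sign}z$ on all non-soft coordinates. The values $X(z)$ and $\omega(z)$ are averages of $U$ and $\mathbf 1_{\mathcal C_r}$ over this face. If $z$ is regular, its face has diameter at most $r$, with three consequences.

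- If $X(z)>V/2$, the face meets $\Omega'$. It then lies in $\mathcal C_r$, so $\omega(z)=1$.
- If $\omega(z)>0$, the face meets $\mathcal C_r$, so $\operatorname{sign}z\in\mathcal C_{2r}$.
- If $\nabla\omega(z)\ne0$, the face meets both $\mathcal C_r$ and its complement, since $\psi'$ vanishes on non-soft coordinates. The face then lies in $\mathcal C_{2r}\setminus\mathcal C$, which is disjoint from $\Omega$. Hence $X(z)\le\beta V$, and (8) gives $E\le-(1/2-4\beta)V$.

The second point, with (6) and (12), bounds $\gamma(\omega>0)$. The third gives
$$\int|\nabla\omega|^2d\mu\le n^C\big(e^{-N}+2e^{-(5/8-5\beta)V}\big)\le e^{-0.57V},$$
because $V/\log n$ is large. ∎

**Lemma B.5.** *Let $\mathcal S=\{z\text{ is regular and }X(z)\le V/2\}$. Then $p_{t_0+t}(\mathcal S)\ge0.98$ for $0\le t\le e^{0.02V}$.*

*Proof.* Let
$$\mathcal G=\{dp_{t_0}/d\rho\le e^{\beta V},\ X\ge-\beta V,\ \omega=0\}.$$
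The last two conditions fail with $\rho$-probability at most $e^{-cN}$. By (4) and Lemma B.3,
$$p_{t_0}(\mathcal G^c)\le C(s^{1/4}+1/N)\le0.01.$$
On $\mathcal G$, (8) gives $E\ge-(1/2+2\beta)V$. Hence $g=\mathbf 1_{\mathcal G}\,dp_{t_0}/d\mu$ is bounded by $M=e^{0.53V}$. It also satisfies $\|g\|_2^2\le M$ and $g\omega=0$.

We have $\mathbf 1_{\mathcal S^c}\le\mathbf 1_{\{z\text{ not regular}\}}+\omega$. Using self-adjointness of $P_t$, then (3) and Lemma B.4,
$$\begin{aligned}p_{t_0+t}(\mathcal S^c)&\le0.01+Me^{-N}+\int g\,(P_t\omega-\omega)\,d\mu\\&\le0.01+e^{-0.47V}+\sqrt{Mte^{-0.57V}}\le0.02.\qquad∎\end{aligned}$$

It remains to turn this trap into a prediction error. As in Liu et al. (2024), we use the fact that the Fisher information is small at most times, even before mixing.

*Proof of Theorem 2.1.* Let $\partial_0$ denote the derivative in $u_0$ at fixed $(z,f)$. On $\mathcal S$, (8) gives
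$$\sum_i\frac{\eta_ia_i}{1+\lambda\eta_ia_i}=X-\lambda\sum_i\frac{\eta_i^2a_i^2}{1+\lambda\eta_ia_i}\le\frac V2-\frac{(1-\beta)^2}{1+\beta}V\le-0.4V.$$
Multiplying by $\lambda'<0$ yields $\partial_0E\ge c_2\sqrt N\varphi(u_0/\sqrt N)$, with $c_2=0.4\beta/512$. Put $c_3=c_2\varphi(1)/3$. Considering the cases $u_0\le-\sqrt N$ and $u_0>-\sqrt N$ separately, we obtain
$$\partial_0E-u_0\ge c_3\sqrt N\qquad\text{on }\mathcal S\cap\{u_0\le2c_3\sqrt N\}.\tag{13}$$

Under $\mu(\cdot|\zeta)$, the variable $\partial_0\log w$ has mean $\partial_0E$. It is a sum of $n$ independent terms, each bounded by $n^{-1/2}$ in absolute value. By Hoeffding's lemma and (4), its mean under $p_t(\cdot|\zeta)$ differs from $\partial_0E$ by at most $\sqrt{2H(p_t(\cdot|\zeta)\,|\,\mu(\cdot|\zeta))}$. By (9) and (10), the Lebesgue density of $\bar p_t$ therefore satisfies
$$\int\big|\partial_0\log\bar p_t-(\partial_0E-u_0)\big|\,d\bar p_t\le C\sqrt{I_t}.\tag{14}$$

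Let $\kappa(u_0)$ equal $1$ below $c_3\sqrt N$, equal $0$ above $2c_3\sqrt N$, and be linear in between. Since $\mathcal S$ depends only on $z$, integration by parts gives
$$\int\mathbf 1_{\mathcal S}\,\kappa\,\partial_0\log\bar p_t\,d\bar p_t=-\int\mathbf 1_{\mathcal S}\,\kappa'\,d\bar p_t\le\frac1{c_3\sqrt N}.$$
Combining this with (13) and (14),
$$p_t\big(\mathcal S\cap\{u_0\le c_3\sqrt N\}\big)\le C/N+C\sqrt{I_t/N}.$$
The right side is at most $0.05$ when $I_t\le c_4N$, for a small absolute constant $c_4$. By (2) and $H_{t_0}\le2N$, the times $t\ge t_0$ with $I_t>c_4N$ have measure at most $2/c_4$.

With Lemma B.5, we conclude that $p_t(u_0>c_3\sqrt N)\ge0.9$ for all $t\le e^{0.02V}$ outside a set of measure at most $1+2/c_4$. Since $f(x_0;\theta)=u_0$ and $V\ge N/512$ with $N=10^{-4}\varepsilon^2n$, the theorem follows. ∎

### B.3 Proof of Theorem 2.2

We bound moments of $d\nu/d\mu$ through the Gaussian change-of-variables formula (cf. Ramer, 1974). We then argue as for weak Poincaré inequalities (Röckner & Wang, 2001).

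**Moments.** Write $K=n+1$, $v=(u_0,u)$ and $h(\theta)=\mathcal A\theta-v$. The map $h$ is $\varepsilon$-Lipschitz, and it is centered under $\gamma$ because $\mathcal A_\#\gamma=\gamma$. For $|j|\le4$, the map $\theta\mapsto(v+jh,z)$ is a diffeomorphism. Hence
$$R_j=\det(\mathrm{Id}+j\nabla_vh)\exp\big(-j\,v\cdot h-j^2|h|^2/2\big)$$
is positive and satisfies $\int R_j\,d\gamma=1$. Put $R=R_1$. Then $(\Psi^{-1})_\#\gamma=R\gamma$, and multiplying by the normalized likelihood gives $\nu=R\mu$.

A $K\times K$ matrix $D$ with $\|D\|_{\rm op}\le1/2$ satisfies $|\log\det(\mathrm{Id}+D)-\operatorname{tr}D|\le K\|D\|_{\rm op}^2$. For $j\in\{4,-2\}$, the linear terms in $\log(R^j/R_j)$ cancel, leaving
$$R^j/R_j\le\exp\big(6|h|^2+20\varepsilon^2K\big).$$
With an independent standard Gaussian $Z\in\mathbb R^K$,
$$\int e^{6|h|^2}d\gamma=\mathbb E_Z\int e^{\sqrt{12}\,Z\cdot h}d\gamma\le\mathbb E_Ze^{6\varepsilon^2|Z|^2}=(1-12\varepsilon^2)^{-K/2}\le e^{12\varepsilon^2K}.$$
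By Cauchy–Schwarz, $\int R^{j/2}d\gamma\le(\int R^j/R_j\,d\gamma)^{1/2}\le e^{16\varepsilon^2K}$.

The function $R$ does not depend on the data, and the average of $\mu$ over well-specified data is $\gamma$. By Markov's inequality, with probability at least $1-\delta$,
$$\int(R^2+R^{-1})\,d\mu\le\Gamma:=2e^{16\varepsilon^2K}/\delta.\tag{15}$$

**Mixing.** Suppose $p_0\ge g\mu$, where $0\le g\le M$ and $\int g\,d\mu\ge1-\delta$. Put $g_t=P_tg$ and $m_t=\int g_t\,d\nu$. The measure $\nu$ is an $8/7$-Lipschitz image of a Gaussian with covariance at most $\mathrm{Id}$. The Gaussian $L^1$ inequality of Appendix A, with (3) and (15), gives
$$\int|g_t-m_t|\,d\nu\le2\int|\nabla g_t|R\,d\mu\le2\sqrt{\Gamma M/t}.$$
Since $|g_t-m_t|\le M$, it follows that
$$\Big(\int|g_t-m_t|\,d\mu\Big)^2\le\int R^{-1}d\mu\int|g_t-m_t|^2d\nu\le\frac{2(\Gamma M)^{3/2}}{\sqrt t}.$$
For $t\ge4(\Gamma M)^3/\delta^4$, the right side is at most $\delta^2$. Then $|m_t-1|\le2\delta$ and $\int|g_t-1|\,d\mu\le3\delta$. The remaining part of $p_t$ has mass at most $\delta$, so $\mathrm{TV}(p_t,\mu)\le2\delta$.

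For (a), take $M=\Gamma/\delta$ and $g=R\mathbf 1_{\{R\le M\}}$. By (15), the discarded mass is at most $\delta$. The required time is $256\,\delta^{-13}e^{96\varepsilon^2K}$.

For (b), recall that $d\gamma/d\mu\le e^{|y-f|^2/2s^2}$. The average of $\int|y-f|^2d\gamma$ over the data is at most $3n$. By two applications of Markov's inequality, outside a further data event of probability $\delta$ we have $\gamma(|y-f|^2>3n/\delta^2)\le\delta$. We may therefore take $M=\exp(3n/(2\delta^2s^2))$.

Replacing $\delta$ by $\delta/2$ proves both statements. ∎
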